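# On the projective uniqueness of the elliptope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal L_n$ be the elliptope, that is, the set of real positive semidefinite $n\times n$ matrices with unit diagonal. We ask how much of $\mathcal L_n$ can be recovered from the inclusion order on its faces. We show that, for $n\ge4$, every isomorphism between the face lattice of $\mathcal L_n$ and that of a finite-dimensional compact convex set is induced by a projective transformation. The dimension of the set is not prescribed, and the isomorphism is not assumed continuous. For $n=3$ the statement is false.

It follows that, for $n\ge 4$, the face lattice has no automorphisms besides the permutations, the switchings and their products. It also follows that, among the convex bodies whose vertices are the cut matrices, the number having the face lattice of $\mathcal L_n$ is six for $n=4$ and one for $n\ge5$. For $n=3$ it is infinite.

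## 1 Introduction

The *elliptope*
$$\mathcal L_n=\{X\in\mathbb R^{n\times n}\mid X\succeq0,\ x_{11}=\dots=x_{nn}=1\}$$
is the feasible region of the semidefinite relaxation of the max-cut problem. Laurent and Poljak [8] proved that its vertices (the points with a full dimensional normal cone) are the *cut matrices* $ss^t$, $s\in\{\pm1\}^n$. They also observed that its faces correspond, with the order reversed, to the kernels of its members.

They named the body after the ellipsoid and the polytope, and these two behave very differently with respect to their faces. The face lattice of an ellipsoid is shared by all strictly convex bodies of dimension at least two. The face lattice of a polytope determines its dimension, and in exceptional cases it determines the polytope up to a projective transformation. The polytope is then called *projectively unique*. What does the face lattice of the elliptope determine?

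For $n=3$ it does not even determine the dimension (Example 5.4). Our main result (Theorem 4.1) is that for larger $n$ it determines the body projectively:

> *Let $n\ge4$ and let $Q$ be a compact convex subset of a finite-dimensional real space. Every order isomorphism from the faces of $\mathcal L_n$ onto the faces of $Q$ is induced by a unique projective transformation of $\mathcal L_n$ onto $Q$.*

The lattice is taken here as an abstract ordered set, without a topology, and nothing is assumed about the boundary of $Q$. That $Q$ has dimension $\binom n2$ and is a spectrahedron is part of the conclusion.

The main work is the case $n=4$. The maximal faces of $\mathcal L_4$ are indexed by vectors $b\in\mathbb R^4$, and are cut out by the inequalities $b^tXb\ge0$. The slack of the vertex $ss^t$ in such an inequality is $(s\cdot b)^2$. We show that the corresponding slacks in $Q$ satisfy a functional equation, whose local solutions are the powers $|s\cdot b|^p$ up to scaling. A dimension count yields a linear relation among the eight vertices of $Q$, and this relation leads to $p=2$.

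**Contents of the paper.**

Section 2 collects the facts about faces that we need. In Section 3 we treat $n=4$, recovering in turn the topology, the dimension, some supporting hyperplanes, and finally the whole body. Section 4 contains the induction on $n$. In Section 5 we find the automorphisms of the lattice, count the relaxations of the cut polytope which share the vertices and the lattice of $\mathcal L_n$, and discuss $n=3$.

**Related work.**

The faces of $\mathcal L_n$ are studied in [8, 9, 11, 17]; in particular, [9] describes those of $\mathcal L_4$ in detail. For the subspaces which lie in the kernel of a member of $\mathcal L_n$, see [3, 4, 15]. Li and Pierce [10] determined the linear maps of $\mathcal L_n$ onto itself. Corollary 5.2 extends the real case of their result, for $n\geq 4$, from linear maps to arbitrary automorphisms of the lattice.

Projectively unique polytopes go back to Perles and Shephard [14] and McMullen [12]; see also [2]. For nonpolyhedral bodies, the closest work that we know is by Labardini-Fragoso, Neumann-Coto and Takane [7]. They show that a convex body whose faces form a desarguesian projective space admits a face-preserving homeomorphism onto a base of a cone of positive semidefinite Hermitian matrices. For bodies in $\mathbb R^5$, which correspond to real $3\times3$ matrices, they obtain projective equivalence. Like them, we start from the fact that incidence is a closed relation, and deduce continuity and then the dimension. Their arguments rest on the modular law, which fails in $\mathcal L_n$ for $n\ge3$.

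**Notation.**

Let $E_n$ be the space of symmetric $n\times n$ matrices with constant diagonal. It has dimension $\binom n2+1$ and is spanned by the cut matrices. We work with the cone $C_n\subset E_n$ generated by $\mathcal L_n$, whose face $\{0\}$ stands for the empty face of $\mathcal L_n$.

The unit vectors are $e_1,\dots,e_n$, and $e$ is their sum. A *sign vector* is an element of $\{\pm1\}^n$, and a *root* is a vector $e_i\pm e_j$ with $i\ne j$. Both are counted up to sign. As in [8], a vector $b$ is *balanced* if $|b_i|\le\sum_{j\ne i}|b_j|$ for all $i$. It is *strictly balanced* if all these inequalities are strict.

A subset of an open set in Euclidean space is *residual* if it contains a countable intersection of dense open subsets.

## 2 Faces of the elliptope

By [8, Proposition 2.7], the faces of $C_n$ are the sets
$$F_V=\{X\in C_n\mid V\subseteq\operatorname{Ker}X\},$$
where $V$ is a subspace of $\mathbb R^n$. The *kernel* of a face is the common kernel of its relative interior points. It determines the face, and the kernel of a join of faces is the intersection of their kernels. We write $F_b=F_{\mathbb Rb}$ and $E_b=\{X\in E_n\mid Xb=0\}$.

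**Maximal faces.**

Let $c=e_i-\sigma e_j$ be a root, with $i<j$. Deleting row and column $j$ identifies $E_c$ with $E_{n-1}$ and $F_c$ with $C_{n-1}$; compare [8, Lemma 2.12]. The vertices in $F_c$ are the $ss^t$ with $s\perp c$.

Let $b/c\in\mathbb R^{n-1}$ be obtained from $b$ by replacing $b_i$ with $b_i+\sigma b_j$ and deleting $b_j$. Under the identification, the functional $b^tXb$ becomes $(b/c)^tX(b/c)$, and $F_b\cap F_c$ becomes $F_{b/c}$.

Call $b$ *regular* if it is strictly balanced or is a nonzero multiple of a root.

LEMMA 2.1 *Let $n\geq 3$. If $b$ is regular, then $F_b$ has kernel $\mathbb Rb$ and spans $E_b$. The codimension of $E_b$ in $E_n$ is $n$ for a strictly balanced vector and $n-1$ for a root. These $F_b$ are the maximal proper faces of $C_n$, and every proper face is an intersection of them.*

PROOF. For roots, the first two assertions follow from the identification above.

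Let $b$ be strictly balanced. There is a nondegenerate plane polygon whose side lengths are the nonzero $|b_i|$. Hence $\sum b_iv_i=0$ for unit vectors $v_i$ such that, after renumbering, $b_1b_2\ne0$ and $v_1,v_2$ are not parallel. The length of $w=\sum_{i\ge3}b_iv_i$ then lies strictly between $\big||b_1|-|b_2|\big|$ and $|b_1|+|b_2|$. Perturb $v_3,\dots,v_n$ to independent unit vectors in $\mathbb R^{n-1}$. In the plane spanned by the new $w$ and a vector orthogonal to $v_3,\dots,v_n$, choose unit vectors $v_1,v_2$ with $b_1v_1+b_2v_2=-w$. The Gram matrix of $v_1,\dots,v_n$ has kernel $\mathbb Rb$, so it is interior to $F_b$ in $E_b$.

If $a\neq0$ and $a^tXb=0$ for all $X\in E_n$, then $ab^t+ba^t$ is diagonal. Its rank is at most two and its range contains $b$, which is impossible since $b$ has at least three nonzero entries. So $X\mapsto Xb$ maps $E_n$ onto $\mathbb R^n$.

Finally, let $X$ be the Gram matrix of unit vectors $v_i$, and let $Xb=0$. By the triangle inequality, $b$ is balanced. If it is not strictly balanced, the $v_i$ with $b_i\ne0$ are parallel, and $b$ is a combination of roots lying in $\operatorname{Ker}X$. Thus every kernel is spanned by regular vectors, which gives the last assertion. ∎

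By the pigeonhole principle,
$$\text{any $m$ sign vectors are orthogonal to a common root if } n>2^{m-1}.\tag{1}$$

LEMMA 2.2 *A linear map $T:E_n\to E_n$ is scalar in each of the following cases:*

*(i) $n\ge3$ and every extreme point of $\mathcal L_n$ is an eigenvector;*

*(ii) $n\ge4$ and every cut matrix is an eigenvector.*

PROOF. We must show that any two cut matrices have the same eigenvalue. By (1), it suffices to take $n=3$ in (i) and $n=4$ in (ii).

The four cut matrices are a basis of $E_3$. In this basis, the extreme point with off-diagonal entries $-\frac12$ has the nonzero coordinates $-\frac18,\frac38,\frac38,\frac38$. This gives (i). The eight cut matrices in $E_4$ satisfy a single linear relation, $\sum_s s_1s_2s_3s_4\,ss^t=0$, and applying $T$ to it gives (ii). ∎

**The faces of $\mathcal L_4$.**

For $\theta\in\mathbb R^4$, put $v_i=(\cos\theta_i,\sin\theta_i)$ and let $X(\theta)$ be the Gram matrix of the $v_i$. Thus
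$$\operatorname{Ker}X(\theta)=\Big\{b\ \Big|\ \sum b_iv_i=0\Big\}.$$
The *direction* of $v_i$ is the line $\mathbb Rv_i$. Let $\Theta$ be the open set of those $\theta$ which give at least three distinct directions, and let $M=X(\Theta)$.

An extreme point of $\mathcal L_4$ has rank at most two, and a matrix $X(\theta)$ of rank two is extreme exactly when the $v_iv_i^t$ span the symmetric $2\times2$ matrices [11]. So the extreme points are the vertices and the points of $M$. A matrix $X(\theta)$ with just two directions lies on a segment between two vertices.

Let $B$ be the set of balanced $b\in\mathbb R^4$ such that $s\cdot b\ne0$ for all sign vectors $s$. In the language of [8], these are the balanced vectors with positive gap. They are strictly balanced, and $B$ is open.

For $b\in B$, the face $F_b\cap\mathcal L_4$ has dimension two by Lemma 2.1, and it contains no vertex. Its relative boundary $O_b$ consists of matrices of rank two, so $O_b$ is a simple closed curve contained in $M$. At a point $X(\theta)\in O_b$ the vectors $v_i$ with $b_i\ne0$ are not all parallel, because the gap is positive. Therefore,
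$$\theta\mapsto\sum b_iv_i\ \text{ has surjective derivative wherever } X(\theta)\in O_b.\tag{2}$$
By the implicit function theorem, if $b^k\to b$, then every point of $O_b$ is a limit of points of $O_{b^k}$.

Fix three of the vectors $v_i$, with distinct directions, and let the fourth go round the circle. Then $X(\theta)$ describes the curve $O_b$, where $b\in B$ is the linear dependence of the three fixed vectors. We call these curves the *ellipses*. One of them appears in [8, Example 2.11].

LEMMA 2.3 *Two points of $\Theta$ lying in a product of open intervals can be joined within this product by a polygonal path, along each side of which $X(\theta)$ stays on an ellipse.*

PROOF. A short move along an ellipse brings each of the two points to a position with four distinct directions. Choose a third point in the product whose directions differ from each other and from all of these. Pass from each of the two points to the third by changing one coordinate at a time. ∎

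**Cones with the same face lattice.**

From now on, $K$ is a closed pointed convex cone spanning a finite-dimensional space $H$, and $Q$ is a compact base of $K$. We are given an order isomorphism $\varphi$ from the faces of $C_n$ onto the faces of $K$.

For an extreme point $X$ of $\mathcal L_n$, let $f(X)$ be the extreme point of $Q$ on the ray $\varphi(\mathbb R_+X)$. We abbreviate $f(ss^t)$ to $f(s)$ and put $Q_b=\varphi(F_b)\cap Q$.

If $\varphi(F)$ is the smallest face containing $y\in K$, let $V(y)$ be the kernel of $F$. Then
$$y\in\varphi(F_V)\iff V\subseteq V(y),\qquad V(y+z)=V(y)\cap V(z).$$
In particular,
$$y+z\in\partial K\iff V(y)\cap V(z)\ne\{0\}.\tag{3}$$
So the condition on the right of (3) passes to limits in $K\times K$.

Maximal proper faces of $K$ are exposed. For each regular $b$ we may therefore choose a linear functional $\ell_b$ which is nonnegative on $K$ and vanishes there exactly on $\varphi(F_b)$.

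## 3 Reconstructing $\mathcal L_4$ from its faces

In this section $n=4$. We show that $\varphi$ is induced by a linear map.

**Continuity.**

For $b\in B$, the proper nonempty faces of $Q_b$ are the points of $f(O_b)$. Hence $f(O_b)$ is the relative boundary of $Q_b$, and in particular it is compact.

LEMMA 3.1 *The restriction of $f$ to each ellipse is continuous.*

PROOF. Consider an ellipse $O_a$ on which $v_1,v_2,v_3$ are fixed. If the assertion fails, there are points $X_k\to X$ in $O_a$ with $f(X_k)\to f(X')$, where $X'\in O_a$ and $X'\ne X$. Let $u\neq u'$ be the fourth vectors of $X$ and $X'$. We shall find a second ellipse which distinguishes $X$ from $X'$.

Each of the conditions $v_j\cdot(u-u')=0$ and $u'=\pm v_j$ holds for at most one $j\le3$. We may assume that neither holds for $j=1$. For unit vectors $w_2,w_3,w_4$ in the plane, put
$$q(b)=\|b_2w_2+b_3w_3+b_4w_4\|^2-b_1^2 .$$
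Start with $w_2=v_2$ and $w_3=v_3$, and let $w_4\ne u'$ be the reflection of $u'$ in the line $\mathbb Rv_1$. Use $(b_1,b_4)$ as coordinates on both $\operatorname{Ker}X$ and $\operatorname{Ker}X'$. Then
$$q|_{\operatorname{Ker}X}=-2b_1b_4\,v_1\cdot(u'-u)+b_4^2\|w_4-u\|^2,\qquad q|_{\operatorname{Ker}X'}=b_4^2\|w_4-u'\|^2 .$$
The first form is indefinite.

Now rotate $w_2$ through a small angle $\varepsilon$. All coefficients change by $O(\varepsilon)$, and the coefficient of $b_1^2$ becomes
$$2a_2a_3a_1^{-2}\,(w_2-v_2)\cdot v_3=\gamma\varepsilon+O(\varepsilon^2),\qquad\gamma\ne0 .$$
For small $\varepsilon$ with $\gamma\varepsilon>0$, the form $q$ is thus indefinite on $\operatorname{Ker}X$ and positive definite on $\operatorname{Ker}X'$. After a further perturbation, $w_2,w_3,w_4$ have distinct directions and define an ellipse $O'$. A vector $b$ lies in the kernel of some point of $O'$ if and only if $q(b)=0$.

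For large $k$, the form $q$ is indefinite on $\operatorname{Ker}X_k$. By (3), there is $Y_k\in O'$ with $f(X_k)+f(Y_k)\in\partial K$. Since $f(O')$ is compact, we get $f(X')+f(Y)\in\partial K$ for some $Y\in O'$. Then $q$ has a nontrivial zero on $\operatorname{Ker}X'$, a contradiction. ∎

LEMMA 3.2 *Let $X_k\in M$. Suppose that $f(X_k)\to y$ and that the planes $\operatorname{Ker}X_k$ converge to a plane $\Lambda$. Then either $y=f(s)$ for a sign vector $s$, or $V(y)=\Lambda$.*

PROOF. For each sign vector $s$, the plane $\operatorname{Ker}X_k$ meets $s^\perp$ nontrivially, and by (3) so does $V(y)$. No nonzero vector is orthogonal to all $s$, so $\dim V(y)\ge2$. If the dimension is three, then $y$ is some $f(s)$. Assume that $V=V(y)$ is a plane.

For a basis $b,b'$ of $\Lambda$, put
$$D_\Lambda(\theta)=\det\Big(\sum b_iv_i,\ \sum b'_iv_i\Big)=\sum_{i<j}p_{ij}\sin(\theta_j-\theta_i),\qquad p_{ij}=b_ib'_j-b_jb'_i,$$
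and use the same notation for other planes. This function vanishes exactly when $\Lambda\cap\operatorname{Ker}X(\theta)\ne\{0\}$.

Suppose that $\theta$ is a simple zero of $D_\Lambda$ along an ellipse. Then $\theta$ is a limit of zeros $\theta^k$ of $D_{\operatorname{Ker}X_k}$ on that ellipse, and $f(X_k)+f(X(\theta^k))\in\partial K$. Lemma 3.1 and (3) give $D_V(\theta)=0$.

The vectors of $\Lambda$ are balanced, so $\Lambda$ is not a coordinate plane. Hence at least three rows of $(p_{ij})$ are nonzero. Let row $i$ be nonzero. For a suitable choice of the other three angles in $\{0,\pi\}$, the function $D_\Lambda$ is a nonzero multiple of $\sin\theta_i$. So it has two simple zeros in $\theta_i$ modulo $2\pi$ for a nonempty open set of values of the other angles, which we may take to have distinct directions. The function $D_V$ vanishes at these two zeros as well.

As functions of $\theta_i$, both $D_\Lambda$ and $D_V$ are combinations of $1,\cos\theta_i,\sin\theta_i$. Having two common zeros, they are proportional. Therefore
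$$D_\Lambda\,\partial_iD_V-D_V\,\partial_iD_\Lambda=0$$
on an open set, and hence everywhere. This holds for three indices $i$. It holds for the fourth too, because $\sum_i\partial_i$ annihilates both functions. So $D_V$ is a constant multiple of $D_\Lambda$. Thus $V$ and $\Lambda$ have proportional Plücker coordinates, and $V=\Lambda$. ∎

PROPOSITION 3.3 *The map $f$ is a homeomorphism of $M$ onto $f(M)$.*

PROOF. Let $X=X(\theta)\in M$, and let $R_\varepsilon\subset\Theta$ be the open cube of small side $\varepsilon$ centred at $\theta$. By Lemmas 2.3 and 3.1, the set $f(X(R_\varepsilon))$ is connected. The intersection of the closures of these sets, over all small $\varepsilon$, is therefore connected. It contains $f(X)$, and by Lemma 3.2 its other points are among the eight $f(s)$. So it equals $\{f(X)\}$, and $\theta\mapsto f(X(\theta))$ is continuous on $\Theta$. Since the angles can be taken in a compact set, $f$ is continuous on $M$.

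Conversely, let $f(X_k)\to f(X)$ with $X_k,X\in M$. By Lemma 3.2, $\operatorname{Ker}X_k\to\operatorname{Ker}X$. Every limit point of $(X_k)$ then belongs to $F_{\operatorname{Ker}X}\cap\mathcal L_4=\{X\}$. ∎

**Dimension.**

PROPOSITION 3.4 *The space $H$ has dimension seven and is spanned by the eight vectors $f(s)$. They satisfy a relation $\sum_s\lambda_sf(s)=0$ in which every $\lambda_s$ is nonzero.*

PROOF. For $b\in B$, the relative boundary of $Q_b$ is homeomorphic to a circle, so $\dim Q_b=2$. Let $U$ be the nonempty set of points $y\in Q$ with $V(y)=\mathbb Rb$ for some $b\in B$. We claim that $U$ is open in the relative boundary $\partial Q$, and that $V:U\to\mathbb{RP}^3$ is continuous. As $B$ is open, it suffices to show the following: if $y_k\to y\in U$ and $b^k\in V(y_k)$ are unit vectors tending to $b'$, then $b'\in V(y)$.

Write $y_k$ as a convex combination of $\dim H$ extreme points $f(X_{kj})$ of its smallest face, so that $b^k\in\operatorname{Ker}X_{kj}$. Pass to a subsequence along which the weights converge and $f(X_{kj})\to z_j$. If the limiting weight of $z_j$ is positive, then $z_j$ lies in the smallest face of $y$, which contains no $f(s)$. Hence $X_{kj}\in M$ for large $k$, and Lemma 3.2 gives $b'\in V(z_j)$. The intersection of these spaces $V(z_j)$ is $V(y)$, which proves the claim.

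If a continuous map from a compact metric space to a manifold of dimension $d$ has fibres of topological dimension at most $m$, then its domain has dimension at most $d+m$ [6, Theorem VI 7]. We apply this to $V$ on a closed ball of $\partial Q$ contained in $U$. It gives $\dim\partial Q\le3+2$, that is, $\dim H\le7$.

So there is a nontrivial relation $\sum\lambda_sf(s)=0$. Given any such relation, move the negative terms to the other side and apply $V$. We see that the $s$ with $\lambda_s>0$ and the $s$ with $\lambda_s<0$ span the same subspace, say of dimension $k\ge1$. This subspace contains at least $2k$ sign vectors. It contains at most $2^{k-1}$, since its vectors are determined by $k$ of their coordinates. Hence $k=4$, and all eight coefficients are nonzero. As this applies to every nontrivial relation, the relation is unique up to scale, and the $f(s)$ span a space of dimension seven. ∎

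**Supporting hyperplanes.**

Let $c$ be a root. Let $P_c\subset\mathbb{RP}^2$ be the open set of classes $\beta=[b/c]$ for which $b/c$ is strictly balanced. By the law of cosines, $P_c$ is homeomorphic to $M\cap F_c$, the class $\beta$ corresponding to the matrix $X_\beta$ whose kernel is spanned by $b$ and $c$.

The remaining proper nonempty faces of $F_c\cap\mathcal L_4\cong\mathcal L_3$ are four vertices and six edges [8, Proposition 2.10]. The edges correspond to segments in $Q$, as they have only two extreme points. By Proposition 3.3, the map $\beta\mapsto f(X_\beta)$ is therefore a homeomorphism of $P_c$ onto an open subset of the relative boundary of $Q_c$.

The boundary points of a convex body which have a unique supporting hyperplane form a dense $G_\delta$ subset of the boundary, on which that hyperplane varies continuously (see [16, Chapter 2]). So there is a residual set $G_c\subseteq P_c$ such that, for $\beta\in G_c$, the cone $\varphi(F_c)$ has in its linear span a unique supporting functional at $f(X_\beta)$, up to scale.

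This functional is positive at $f(s)$ for $s\perp c$. Indeed, a strictly balanced triple has no vanishing signed sum, so $X_\beta$ and $ss^t$ generate the face $F_c$. For sign vectors $r,s\perp c$, let $\rho^c_{r,s}(\beta)$ be the ratio of its values at $f(r)$ and $f(s)$. This is a positive continuous function on $G_c$, and uniqueness gives
$$\frac{\ell_b(f(r))}{\ell_b(f(s))}=\rho^c_{r,s}([b/c])\qquad\text{for } b\in B \text{ with } [b/c]\in G_c.\tag{4}$$

Call $b$ *$s$-central* if $b/c$ is strictly balanced for each of the six roots $c\perp s$. This is an open condition. It implies that $b\in B$: the vector $b$ lies in the kernel of a point of $\mathcal L_4$, and by (1) every sign vector is orthogonal to one of these roots.

LEMMA 3.5 *Let $b^*$ be $s$-central, let $r\ne\pm s$ be a sign vector, and let $c$ be a root orthogonal to $r$ and $s$. On a residual subset of a neighbourhood of $[b^*/c]$, we have*
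$$\rho^c_{r,s}([b/c])=g\Big(\frac{r\cdot b}{s\cdot b}\Big),$$
*where $g$ is continuous on a residual subset of an open interval around $(r\cdot b^*)/(s\cdot b^*)$.*

PROOF. There are at least two pairs $\{i,j\}$ with $r_is_i=r_js_j$, so there is a second root $c'$ orthogonal to $r$ and $s$. Normalize by $s\cdot b=1$. On this hyperplane take affine coordinates $(x,y,z)$ such that $x=r\cdot b$, the $y$-axis is parallel to $c'$, and the $z$-axis is parallel to $c$. In a small box around $b^*$, the pair $(x,y)$ gives coordinates on $P_c$ and the pair $(x,z)$ gives coordinates on $P_{c'}$. By (4),
$$\rho^c_{r,s}(x,y)=\rho^{c'}_{r,s}(x,z)\qquad\text{whenever }(x,y)\in G_c\text{ and }(x,z)\in G_{c'}.$$

By the Kuratowski–Ulam theorem [13, Chapter 15], for $x$ in a residual set the sections of both $G_c$ and $G_{c'}$ over $x$ are residual, and hence dense. For such $x$, the left side has a value $g(x)$ independent of $y$. If $x_k\to x$ in this set, we can choose $(x_k,y_k)\to(x,y)$ in $G_c$, so $g(x_k)\to g(x)$. ∎

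We need a local form of the classical result on Pexider's equation [1], for functions defined only on residual sets.

LEMMA 3.6 *Let $A_1,A_2,A_3$ be continuous real functions on residual subsets of a neighbourhood of $0\in\mathbb R$. Suppose that $A_1(u)+A_2(v)=A_3(u+v)$ on a dense subset of a neighbourhood of $(0,0)$. Then, near $0$, the three functions are affine with the same slope.*

PROOF. All variables below are small. By continuity, the equation holds wherever its three terms are defined. Subtracting two instances of it, we obtain
$$A_1(u+h)-A_1(u)=A_3(w+h)-A_3(w)$$
whenever these four terms and $A_2(w-u)$ are defined. Fix $h$. By Baire's theorem, any two values of $u$ for which the left side is defined can be paired with a common $w$. Likewise, any $w$ for which the right side is defined can be paired with some $u$. So both sides equal a number $\alpha(h)$ depending only on $h$.

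Choosing $u$, $u+h$ and $u+h+h'$ in the domain of $A_1$ gives $\alpha(h+h')=\alpha(h)+\alpha(h')$. Choosing $u$ close to a fixed point of that domain shows that $\alpha(h)\to0$ as $h\to0$. Hence $\alpha(h)=ph$ for a constant $p$. Thus $A_1$ and $A_3$ are affine with slope $p$, and then so is $A_2$. ∎

PROPOSITION 3.7 *There are a linear isomorphism $T:E_4\to H$ and a nonempty open set $\Omega\subseteq B$ such that, for a dense set of $b\in\Omega$, the functional $\ell_b\circ T$ is a positive multiple of $X\mapsto b^tXb$.*

PROOF. Put
$$c=e_1-e_2,\qquad b^0=(1,1,1,-2),\qquad b^1=b^0+2c=(3,-1,1,-2),\qquad s^1=(1,1,-1,1).$$
The vector $b^0$ is $e$-central: up to order and signs, the six triples are $(2,2,1)$ or $(1,1,1)$. The vector $b^1$ is $s^1$-central: the triples are $(2,2,1)$, $(1,1,1)$, $(3,2,2)$ or $(3,3,1)$. Moreover, $b^0/c=b^1/c$, and both $e$ and $s^1$ are orthogonal to $c$.

Let $r$ be either of the other two sign vectors orthogonal to $c$. Lemma 3.5 applies near $[b^0/c]$ to each term of the identity
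$$\rho^c_{s^1,e}\;\rho^c_{r,s^1}=\rho^c_{r,e},$$
with $b^*=b^1$ for the second factor and $b^*=b^0$ for the other terms. Since $e,s^1,r$ are independent, the functions
$$u=\log\Big|\frac{s^1\cdot b}{e\cdot b}\Big|,\qquad v=\log\Big|\frac{r\cdot b}{s^1\cdot b}\Big|$$
are local coordinates on $P_c$. Take logarithms in the identity, translate $u$ and $v$, and apply Lemma 3.6. We find an exponent $p$ such that, for every $s\perp c$, the function $\rho^c_{s,e}$ is a positive multiple of $|(s\cdot b)/(e\cdot b)|^p$ on a residual set near $[b^0/c]$.

The vector $b^0$ is symmetric in its first three coordinates, so the same argument applies to the roots $e_1-e_3$ and $e_2-e_3$. By (4) the three exponents agree, because $(1,1,1,-1)$ is orthogonal to all three roots. Every sign vector is orthogonal to at least one of them. Normalize $\ell_b(f(e))=1$. We conclude that there are constants $\kappa_s>0$ with
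$$\ell_b(f(s))=\kappa_s|s\cdot b|^p\qquad\text{for all }s\text{ and all } b\in G.\tag{5}$$
Here $G$ is residual in a convex open neighbourhood $N\subset B$ of $b^0$ in the hyperplane $e\cdot b=1$.

Applying $\ell_b$ to the relation of Proposition 3.4, we get
$$\sum_s\lambda_s\kappa_s|s\cdot b|^p=0\qquad\text{on }N.\tag{6}$$
Use $b_1,b_2,b_3$ as coordinates on $N$, and take $s_4=1$. The forms $s\cdot b$ are then $1-2\sum_{i\in S}b_i$, for $S\subseteq\{1,2,3\}$. The operator $\partial_1\partial_2\partial_3$ annihilates every term of (6) with $S\ne\{1,2,3\}$. The remaining term has a nonzero coefficient, so
$$p(p-1)(p-2)=0 .$$

Suppose that $p=0$ or $p=1$. By (5), $\ell_b$ is then an affine function of $b\in G$. By Baire's theorem, there are $b$ and $z\ne0$ with $b,b\pm z\in G$. Since $2\ell_b=\ell_{b+z}+\ell_{b-z}$, we get $F_b\subseteq F_{b+z}$. This is impossible, as $F_b$ has kernel $\mathbb Rb$.

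So $p=2$, and (6) says that $\sum\lambda_s\kappa_s\,ss^t=0$. The eight matrices $\kappa_s\,ss^t$ and the eight vectors $f(s)$ thus span spaces of dimension seven and satisfy the same relation. Define $T$ by $T(\kappa_s\,ss^t)=f(s)$. By (5), $\ell_b(TX)=b^tXb$ for $b\in G$. Take for $\Omega$ the set of positive multiples of points of $N$. ∎

**From an open set to the whole body.**

THEOREM 3.8 *For $n=4$, there is a linear isomorphism $T:E_4\to H$ with $\varphi(F)=T(F)$ for every face $F$ of $C_4$.*

PROOF. Identify $H$ with $E_4$ by the map of Proposition 3.7. Call an open set $\Omega\subseteq B$ *good* if, for each $b\in\Omega$, the functional $Y\mapsto b^tYb$ is nonnegative on $K$ and zero on $\varphi(F_b)$. The set of Proposition 3.7 is good. Indeed, both properties hold for a dense set of $b$, the first clearly passes to limits, and the second does so by (2) and Proposition 3.3.

Let $W$ be the interior, in $M$, of $\{X\in M\mid f(X)\in\mathbb R_+X\}$. We claim that
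$$\text{if $\Omega$ is good, then $W$ contains every $X\in M$ whose kernel meets $\Omega$.}\tag{7}$$
Let $b\in\Omega$ and $Y\in\varphi(F_b)$. The quadratic form of $Y$ has a local minimum at $b$, with value zero. So $Yb=0$ and $Y\succeq0$, which shows that $\varphi(F_b)\subseteq F_b$. If $\operatorname{Ker}X$ meets $\Omega$, then it has a basis $b,b'$ in $\Omega$, and $f(X)\in F_b\cap F_{b'}=\mathbb R_+X$. The set of such $X$ is open in $M$. This proves (7), and shows that $W\ne\emptyset$.

Next we claim that
$$\Omega'=\{b\in B\mid O_b\cap W\ne\emptyset\}\ \text{ is good.}\tag{8}$$
This set is open by (2). Let $b\in\Omega'$. The functional $\ell_b$ is nonnegative on $W$ and vanishes on $O_b\cap W$. The latter set contains an arc of extreme points, so it spans $E_b$. Hence $\ell_b(Y)=a^tYb$ for some $a\in\mathbb R^4$, and
$$\ell_b(X(\theta))=\Big(\sum a_iv_i\Big)\cdot\Big(\sum b_iv_i\Big).$$
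This function has a local minimum wherever $X(\theta)\in O_b\cap W$. By (2), $\sum a_iv_i=0$ at these points. The kernels of two distinct points of $O_b$ meet in $\mathbb Rb$, so $a=\kappa b$. Since $\ell_b$ is nonzero and is nonnegative on $W\not\subseteq F_b$, we have $\kappa>0$. This proves (8).

By (7) and (8), an ellipse which meets $W$ is contained in $W$. Lemma 2.3 now gives $W=M$. The rays of the vertices are fixed by construction, so $\varphi$ fixes every extreme ray. Each face is generated by its extreme rays, and therefore $\varphi$ fixes every face. ∎

## 4 The general case

For $n\ge5$ we glue together linear maps defined on the faces $F_c\cong C_{n-1}$. No further topological argument is needed.

THEOREM 4.1 *Let $n\ge4$. Let $K$ be a closed pointed convex cone spanning a finite-dimensional real space $H$, and let $\varphi$ be an order isomorphism from the faces of $C_n$ onto the faces of $K$. Then there is a linear isomorphism $T:E_n\to H$, unique up to a positive factor, such that $\varphi(F)=T(F)$ for every face $F$.*

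The statement in the introduction is obtained by taking for $K$ the cone over $Q$.

PROOF. Uniqueness follows from Lemma 2.2 (i). We prove existence by induction, starting from Theorem 3.8. Let $n\ge5$. For each root $c$, there is an injective linear map $T_c:E_c\to H$ which induces $\varphi$ on the faces of $F_c$.

*Step 1: matching the scales.* For $s\perp c$, write $T_c(ss^t)=\mu_c(s)f(s)$ with $\mu_c(s)>0$. Suppose that two distinct roots $c,c'$ are both orthogonal to the sign vectors $r$ and $s$. Then they have different supports, so $F_c\cap F_{c'}\cong C_{n-2}$. By Lemma 2.2 (i), $T_c$ and $T_{c'}$ are proportional on this face. Hence the ratio $\mu(r,s)=\mu_c(r)/\mu_c(s)$ does not depend on $c$.

By (1), any three sign vectors are orthogonal to a common root, so $\mu(r,s)=\mu(r,e)/\mu(s,e)$. Put $g(s)=\mu(s,e)f(s)$. After rescaling each $T_c$, we have
$$T_c(ss^t)=g(s)\qquad\text{whenever } s\perp c.\tag{9}$$

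*Step 2: a common extension.* Expand the even function $g:\{\pm1\}^n\to H$ as
$$g(s)=\sum_{|S|\text{ even}}g_S\prod_{i\in S}s_i .$$
By (9), each substitution $s_j=\sigma s_i$, with $\sigma=\pm1$, turns $g$ into a multilinear polynomial of degree at most two.

Let $4\le|S|<n$, and choose $i\in S$ and $j\notin S$. After the substitution, the monomial indexed by $S$ has coefficient $g_S+\sigma g_{S\triangle\{i,j\}}$. This vanishes for both signs $\sigma$, so $g_S=0$. If $n$ is even and $|S|=n$, choose $i,j\in S$. The monomial indexed by $S\setminus\{i,j\}$ has degree $n-2\ge4$ and coefficient $g_{S\setminus\{i,j\}}+\sigma g_S$, so again $g_S=0$.

Thus $g$ has degree at most two. In other words, $g(s)=T(ss^t)$ for a linear map $T:E_n\to H$. By (9), $T$ extends every $T_c$.

*Step 3: the supporting functionals.* We claim that, for every regular $b$, there is $\kappa>0$ with
$$\ell_b(TX)=\kappa\,b^tXb\qquad\text{for all } X\in E_n.\tag{10}$$
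Suppose first that $c$ is a root for which $b/c$ is regular. On $F_c\cong C_{n-1}$, the functional $\ell_b\circ T$ is nonnegative and vanishes exactly on $F_{b/c}$, whose kernel is a line. At a point with one-dimensional kernel the elliptope has a unique supporting hyperplane [8, Remark 2.6 (i)]. So there is $\kappa_c>0$ with
$$\ell_b(g(s))=\kappa_c(s\cdot b)^2\qquad\text{for all }s\perp c.\tag{11}$$

Number the coordinates so that $|b_1|\ge\dots\ge|b_n|$, and define a set $\Gamma$ of roots as follows.

- If $b_n=0$, let $\Gamma=\{e_{n-2}\pm e_n,\ e_{n-1}\pm e_n\}$. For $c\in\Gamma$, the vector $b/c$ is $b$ with a zero entry deleted, so it is regular.
- If $b_n\ne0$, then $b$ is strictly balanced. Let $\Gamma$ consist of the three roots $e_i-\operatorname{sign}(b_ib_j)e_j$ with $n-2\le i<j\le n$. Passing to $b/c$ preserves the sum of the absolute values. The new entry has absolute value $|b_i|+|b_j|\le|b_1|+|b_2|$, which is strictly less than the sum for the remaining entries. So $b/c$ is strictly balanced.

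In both cases every sign vector $s$ is orthogonal to a member of $\Gamma$. In the second case, this is because two of the last three numbers $s_ib_i$ have the same sign.

If $c,c'\in\Gamma$ have different supports, there is a sign vector $s$ orthogonal to both. Changing $s_1$ if necessary, we may assume that $s\cdot b\ne0$. Then (11) gives $\kappa_c=\kappa_{c'}$. Consequently $\kappa_c$ is constant on $\Gamma$. So (10) holds for all cut matrices, and hence on $E_n$.

*Step 4: conclusion.* Every boundary point of $K$ lies in a maximal proper face. Therefore
$$K=\{y\in H\mid\ell_b(y)\ge0\text{ for all regular }b\},$$
as one sees by joining a point outside $K$ to an interior point. By (10), $T(C_n)\subseteq K$. The map $T$ is injective, also by (10), because the regular vectors contain an open set.

For $X\in C_n$ and $b$ regular, (10) shows that $TX\in\varphi(F_b)$ if and only if $X\in F_b$. Since $\varphi$ preserves intersections, Lemma 2.1 gives
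$$TX\in\varphi(F)\iff X\in F$$
for every face $F$. In particular, $T(C_n)$ contains every extreme ray of $K$. So $T(C_n)=K$, and $T(F)=\varphi(F)$ for all $F$. ∎

## 5 Symmetries and relaxations of the cut polytope

We take the *cut polytope* to be the convex hull of the cut matrices. Let $\mathcal G_n$ be the group of the maps $X\mapsto PXP^t$, where $P$ is a signed permutation matrix. It is generated by the permutations and the switchings, and has order $2^{n-1}n!$ for $n\ge3$.

LEMMA 5.1 *Let $n\ge4$. A linear automorphism of $E_n$ which permutes the rays of the cut matrices induces, after multiplication by a positive number, an isometry of the cut polytope.*

PROOF. By Lemma 2.2 (ii), the automorphisms of this kind with determinant $\pm1$ form a finite group. The average of the trace functional over this group is nonzero and invariant under switching, so it is a multiple of the trace. Hence the group preserves the trace, and permutes the cut matrices themselves. For a uniformly random sign vector, the variables $s_is_j$, $i<j$, have mean zero and identity covariance. An affine map permuting the cut matrices is therefore an isometry. ∎

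COROLLARY 5.2 *For $n\ge4$, every automorphism of the face lattice of $\mathcal L_n$ is induced by an element of $\mathcal G_n$. Equivalently, every automorphism of the family $\{\operatorname{Ker}X\mid X\in\mathcal L_n\}$, ordered by inclusion, is induced by a signed permutation of the coordinates.*

PROOF. By Theorem 4.1, the automorphism is induced by a linear map $T$ with $T(C_n)=C_n$. This map permutes the rays of the vertices, which are the cut matrices [8, Theorem 2.5]. By Lemma 5.1 we may assume that $T$ preserves $\mathcal L_n$ and fixes the identity matrix, the barycentre of the vertices.

By the dimensions in Lemma 2.1, $T$ permutes the faces $F_c$, where $c$ is a root. So it permutes their supporting functions $1\pm x_{ij}$. Thus $x_{ij}\circ T=\pm x_{\pi(ij)}$ for a permutation $\pi$ of the edges of the complete graph.

For three roots with distinct supports, the inclusion $F_c\cap F_{c'}\subseteq F_{c''}$ forces the supports to form a triangle, and every triangle occurs in this way. So $\pi$ preserves triangles, and hence adjacency of edges. The stars are the maximal sets of pairwise adjacent edges other than triangles. Therefore $\pi$ preserves stars, and comes from a permutation of $\{1,\dots,n\}$. Finally, the signs are the entries of the cut matrix $T(ee^t)$, so they come from a switching. ∎

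COROLLARY 5.3 *Consider the compact convex sets of symmetric $n\times n$ matrices with unit diagonal whose vertices are the cut matrices and whose face lattice is isomorphic to that of $\mathcal L_n$. For $n\ge5$, the only such set is $\mathcal L_n$. For $n=4$, there are exactly six, all congruent to $\mathcal L_4$.*

PROOF. By Theorem 4.1 and Lemma 5.1, these sets are the images of $\mathcal L_n$ under the isometries of the cut polytope. By Corollary 5.2, the stabilizer of $\mathcal L_n$ in this group is $\mathcal G_n$. For $n\ge5$, Deza, Grishukhin and Laurent [5] proved that every isometry of the cut polytope belongs to $\mathcal G_n$.

For $n=4$, the single linear relation splits the cut matrices into two classes of four. The isometries are given by the permutations which preserve this partition, so there are $2\cdot(4!)^2=1152$ of them. The number of images is $1152/192=6$. ∎

We end by showing that the hypothesis $n\ge4$ cannot be relaxed to $n\ge3$.

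EXAMPLE 5.4 The proper nonempty faces of $\mathcal L_3$ are four vertices, the six edges joining them, and continuum many further points, each of which is a maximal proper face.

(i) Take a Euclidean ball which contains the four cut matrices in its interior but misses the matrix with off-diagonal entries $-\frac12$. Its intersection with $\mathcal L_3$ has the same vertices and edges as $\mathcal L_3$, and its other proper faces are continuum many points. So the two face lattices are isomorphic. The bodies are not projectively equivalent: the boundary of the intersection contains an open piece of a sphere, while that of $\mathcal L_3$ lies on the irreducible cubic $\det X=0$. Different balls give different bodies, so for $n=3$ there are infinitely many sets as in Corollary 5.3.

(ii) For $m\ge1$, consider the convex body
$$\{(X,z)\in\mathcal L_3\times\mathbb R^m\mid\|z\|^2\le(\det X)^{1/3}\}.$$
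Its faces over the boundary of $\mathcal L_3$ are the sets $F\times\{0\}$, where $F$ is a proper face of $\mathcal L_3$. Every other boundary point is extreme. Indeed, on a segment of the body centred at such a point, the convex function $\|z\|^2-(\det X)^{1/3}$ vanishes identically. Both of its terms are then affine, so $z$ and $\det X$ are constant, and strict concavity of $\log\det$ makes $X$ constant.

Thus the face lattice of $\mathcal L_3$ occurs in every dimension $d\ge3$. Since $\mathcal L_1$ is a point and $\mathcal L_2$ is a segment, the elliptope $\mathcal L_n$ is projectively unique if and only if $n\ne3$. ∎
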